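# Capacitated Lot Sizing with Two Resources and a Linearly Decreasing Carbon Emission Limit is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether capacitated lot sizing stays tractable when the limit on the average carbon emission per unit is tightened over time. Koca and Köksalan (2021) solve the problem in polynomial time for a fixed number of time-invariant resources and a constant limit. We show that, unless P = NP, this result cannot be extended to a limit that decreases linearly. Fix one green and one regular resource, and any initial and final limits between their emissions, however small the decrease. The problem is then NP-Hard even when all costs, all capacities and the demand are time-invariant. Such an instance is determined by the length of the horizon and one rational number. The result concerns exact solutions, and it uses a setup cost that is matched to the slope of the limit. The proof identifies production plans with sums of distinct unit fractions. It also shows that it is NP-Complete to decide whether a rational number is a sum of distinct unit fractions with denominators at most $N$, even when $N$ is given in unary.

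**Keywords:** Capacitated lot sizing, Periodic carbon emission constraints, Complexity analysis, Egyptian fractions

## 1 Introduction

A regulator who limits the emission per unit of output usually intends to lower the limit over time. The simplest such policy is a straight line from the current limit to a target. It is therefore natural to ask whether planning algorithms designed for a constant limit can be adapted to a linear one.

Absi et al. (2013) introduced periodic limits on the average emission into lot sizing, and solved the problem with uncapacitated resources in polynomial time. Koca and Köksalan (2021, 2023) added resource capacities. The resulting problem, CLS-PC, is NP-Hard when the number of resources is part of the input. Koca and Köksalan (2021) solve it in $O(T^6)$ time for two resources and $T$ periods, and in polynomial time for any fixed number of resources. They assume that the data of the resources and the emission limit are time-invariant, and they point out that unrestricted time dependence leads to NP-Hard problems.

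Their approach rests on algorithms for production cost functions with a fixed set of breakpoints (Koca et al., 2014; Ou, 2017; see Papadopoulos, 2026, for recent improvements). A fixed set is not necessary for tractability. Chung and Lin (1988) solve the classical capacitated problem in $O(T^2)$ time when capacities are nondecreasing and setup and unit costs are nonincreasing. Mehiri et al. (2026) give polynomial time algorithms when the capacity is a polynomial of fixed degree in the period index. A linear trend in the capacity is therefore harmless.

The classical hardness proofs, on the other hand, write the numbers of a knapsack-type instance into sequences of capacities, costs or demands (Florian et al., 1980; Bitran and Yanasse, 1982). A model with constant data and a prescribed linear limit contains no sequence that could be used in this way.

In this paper, we show that this model is nevertheless NP-Hard with two resources, for every fixed linear decrease of the limit between the emissions of the two resources. The emission limit enters the production capacity through a reciprocal, so a linear limit gives capacities proportional to $1/N_0, 1/(N_0+1),\ldots,1/N_1$. For a suitable setup cost, the planner has to write the total demand as a sum of distinct unit fractions, that is, as an Egyptian fraction. Our reduction encodes a whole matching instance in this one number.

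It follows that finding an Egyptian fraction with the smallest possible largest denominator is NP-Hard. The size of this denominator has been studied since Bleicher and Erdős (1976), but to the best of our knowledge the complexity of computing it was not known. The closest hardness result we know is due to Wojtczak (2018), who uses prime denominators to prove that subset sum with rational numbers is strongly NP-Complete. There the reduction chooses the available fractions. Here every unit fraction in the range is available, and the main difficulty is to exclude the unintended ones.

Besides the use of prime denominators, we borrow two ideas. Balancing setup costs against capacities to force full lots goes back to Florian et al. (1980). Removing the large factors of a denominator first, and representing the smooth remainder afterwards, is the method of Martin (1999) and Croot (2001).

The paper proceeds as follows. Section 2 gives the formulation. In Section 3, we state the main theorem and reduce it to a statement on unit fractions. The construction for this statement is given in Section 4, and its two directions are proved in Sections 5 and 6. Section 7 treats Egyptian fractions with bounded denominators, and Section 8 concludes.

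## 2 Problem Definition and Formulation

There are $T$ periods and $M$ resources. Resource $m$ has setup cost $f^m$, unit cost $p^m$, capacity $C^m$ and unit emission $e^m$. The holding cost is $h$, the demand of period $t$ is $d_t$, and its emission limit is $E_t^{max}$. With production quantities $x_t^m$, setups $y_t^m$ and inventories $s_t$, CLS-PC reads

$$\begin{aligned}
\min\quad & \sum_{t=1}^T\sum_{m=1}^M (f^m y_t^m+p^m x_t^m)+h\sum_{t=1}^T s_t\\
\text{s.t.}\quad & s_{t-1}+\sum_{m=1}^M x_t^m=d_t+s_t, && t=1,\ldots,T\\
& \sum_{m=1}^M (e^m-E_t^{max})\,x_t^m\le 0, && t=1,\ldots,T\\
& 0\le x_t^m\le C^m y_t^m,\quad y_t^m\in\{0,1\}, && m=1,\ldots,M,\ t=1,\ldots,T\\
& s_0=0,\quad s_t\ge 0, && t=1,\ldots,T.
\end{aligned}$$

The data are rational numbers in binary. As usual, the input lists the data of each period, so its length is at least $T$. The decision version asks for a solution whose cost is at most a given bound. It belongs to NP, since fixing the setups leaves a linear program.

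We fix rational constants $0\le e^1\le E''<E'<e^2$ and take $M=2$. Resource 1 is green and resource 2 is regular. The limit falls linearly from $E'$ to $E''$:

$$E_t^{max}=E'-(E'-E'')\frac{t-1}{T-1},\qquad t=1,\ldots,T. \tag{1}$$

We denote by $I(T,d)$ the instance with limit (1), constant demand $d_t=d$, and

$$C^1=1,\quad C^2=\frac{E'-e^1}{e^2-E'},\quad h=1,\quad p^1=p^2=f^2=0,\quad f^1=W:=\frac{(e^2-e^1)(T-1)}{E'-E''}.$$

For a finite set $S$ of positive integers, we write $R(S)=\sum_{v\in S}1/v$.

## 3 Complexity and Structural Properties of Optimal Solutions

**Theorem 1.** *For all fixed rationals $0\le e^1\le E''<E'<e^2$, the decision version of CLS-PC restricted to the instances $I(T,d)$ is NP-Complete.*

We first describe the solutions of these instances. Let $\kappa=(e^2-E'')/(e^2-E')>1$. Let $N_0$ and $N_1=\kappa N_0$ be positive integers, and set $T=N_1-N_0+1$. We associate period $t$ with the integer $v_t=N_0+t-1$, and write $X_t=x_t^1+x_t^2$.

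**Property 1.** *A quantity $X_t\ge0$ can be produced in period $t$ if and only if $X_t\le Wy_t^1/v_t$.*

*Proof.* By (1), $e^2-E_t^{max}=(e^2-E')v_t/N_0$. Moreover, $W=(e^2-e^1)N_0/(e^2-E')$. The emission constraint can be written as $(e^2-E_t^{max})X_t\le(e^2-e^1)x_t^1$, which is therefore $v_tX_t\le Wx_t^1$. Since $x_t^1\le y_t^1$, the condition is necessary.

Conversely, take $x_t^1=\min\{X_t,1\}$, $x_t^2=X_t-x_t^1$ and $y_t^2=1$. The emission constraint holds, as $W\ge v_t$. Also $x_t^2\le W/N_0-1=C^2$. □

**Definition 1.** *A set $S$ of integers in $[N_0,N_1]$ is a **timely representation** of $D>0$ if $R(S)=D$ and*

$$R(S\cap[N_0,u])\ge\frac{u-N_0+1}{T}\,D,\qquad u=N_0,\ldots,N_1. \tag{2}$$

**Property 2.** *Let $d=WD/T$ and $z^*=WD(N_0+N_1)/2$. Then $I(T,d)$ has a solution of cost at most $z^*$ if and only if $D$ has a timely representation. Every timely representation $S$ satisfies $|S|\le D(N_0+N_1)/2$.*

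*Proof.* We have $s_t=X_1+\cdots+X_t-td$ and $T+1-t=N_1+1-v_t$. Hence the cost of any solution equals

$$W\sum_t y_t^1+\sum_t(N_1+1-v_t)X_t-\frac{dT(T+1)}2=z^*+\sum_t\left(Wy_t^1-v_tX_t\right)+(N_1+1)s_T .$$

By Property 1, all terms after $z^*$ are nonnegative. So the cost is at most $z^*$ exactly when $s_T=0$ and $X_t=Wy_t^1/v_t$ for all $t$. For such quantities, let $S=\{v_t:y_t^1=1\}$. Then $s_T=0$ means $R(S)=D$, and the constraints $s_t\ge0$ are the inequalities (2).

Finally, the setup cost $W|S|$ of this solution is at most its total cost $z^*$. □

Our reduction starts from 3-dimensional matching. An instance consists of three disjoint sets of $n$ elements each, and $J$ distinct triples that contain one element of each set. A matching is a family of disjoint triples. It is perfect if it has $n$ members.

**Fact 1** (Petrank, 1994). *There is a rational constant $\gamma\in(0,1)$ for which the following problem is NP-Hard. Given an instance in which every element lies in at most three triples, distinguish between the case that a perfect matching exists and the case that every matching has at most $(1-\gamma)n$ triples.*

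We may assume $n\le J\le3n$. By taking disjoint copies, we may also assume that $n$ exceeds any given constant. The next theorem is proved in Sections 4, 5 and 6.

**Theorem 2.** *There is an absolute rational constant $\delta\in(0,1/10]$ with the following property. For every fixed rational $\kappa>1$, a polynomial time algorithm maps each sufficiently large instance of Fact 1 to positive integers $N_0$ and $N_1=\kappa N_0$, bounded by a polynomial in $n$, and a rational number $D$ with*

$$(1+\delta)D_0\le D\le(1+1.1\delta)D_0,\qquad D_0:=\frac{2J}{N_0+N_1}, \tag{3}$$

*such that:*

*(a) If there is a perfect matching, then $D$ has a timely representation.*

*(b) If $R(S)=D$ for a set $S$ of at most $(1+2\delta)J$ integers in $[1,2N_1]$, then there is a matching with more than $(1-\gamma)n$ triples.*

*Proof of Theorem 1.* Apply Theorem 2 and form the instance of Property 2, which has polynomial size. If a perfect matching exists, then there is a solution of cost $z^*$. Conversely, a solution of cost at most $z^*$ gives a timely representation with at most $D(N_0+N_1)/2\le(1+1.1\delta)J$ terms. Part (b) then gives a matching with more than $(1-\gamma)n$ triples. □

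**Remark 1.** *The direction of the trend matters. Keep the data of $I(T,d)$, but let the limit rise linearly from $E''$ to $E'$. The proof of Property 1 then gives a classical lot sizing problem with constant costs and nondecreasing capacities. It is solved in $O(T^2)$ time by Chung and Lin (1988), even for arbitrary demands.*

## 4 Construction of the Number $D$

Each element will receive a prime, and $Q_j$ will be the product of the three primes of triple $j$. We choose a further prime $\pi_j$ and an integer $k_j$, set $L_j=Q_jk_j+\pi_j$, and use the identity

$$\frac1{\pi_jQ_jk_j}-\frac1{\pi_jL_j}=\frac1{Q_jk_jL_j}. \tag{4}$$

The prime $\pi_j$ divides the denominator of $D$, so every representation contains a multiple of it. The two fractions on the left of (4) stand for selecting and rejecting triple $j$. Switching between them does not affect the prime $\pi_j$, but it does affect the primes of the three elements.

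Switching also affects the factors of $k_j$ and $L_j$, and additional terms are needed to repair this. We arrange that the repair needs so few terms that they cannot be used to overcome the gap in Fact 1.

### 4.1 Results from number theory

An integer is called *$y$-powersmooth* if no prime power that divides it exceeds $y$.

**Fact 2** (de Bruijn, 1951). *Suppose that $y\to\infty$ and $\log x/\log y$ tends to a constant $u\ge1$. Then the number of $y$-powersmooth integers in $[1,x]$ is $(c_u+o(1))x$, where $c_u>0$ depends only on $u$.*

The usual statement counts the integers with no prime factor above $y$. Such an integer that is not $y$-powersmooth is divisible by a square larger than $y^{2/3}$, so the two counts differ by $o(x)$.

**Fact 3** (Thorner and Zaman, 2024). *There is an absolute integer constant $A\ge3$ with the following property. Let $\eta\in(0,1)$, let $Q$ be sufficiently large in terms of $\eta$, and let $x\ge Q^A$. Then every residue class coprime to $Q$ contains at least $x/(Q^{1.01}\log x)$ primes in $[x,(1+\eta)x]$.*

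This is their Theorem 1.1, combined with their inequality (1.7) and Siegel's bound (1.2).

**Fact 4** (Croot, 2001). *For every $c>1$ there is $\rho>0$ such that the following holds for all sufficiently large $U$. Every rational number in $[\rho,2\rho]$ with a $U^{1/5}$-powersmooth denominator equals $R(V)$ for a set $V$ of integers in $[U,cU]$.*

This is Croot's Proposition 2 with $\epsilon=1/20$, together with the estimate for the length of the interval that accompanies it.

### 4.2 Parameters

Let $\delta=\gamma/(400A)$. Fix an integer $K$ such that $K'=\kappa K$ is an integer and

$$K\ge\frac{20\kappa^2}{(\kappa-1)\delta}. \tag{5}$$

In particular, $K\ge80/\delta$ and $K'\ge K+2$. Put $\eta=1/(20K')$. From now on, implied constants depend only on $\kappa$, and $n$ is sufficiently large.

Let $Z$ be the least power of two with $Z\ge n^{7A}$, and set

$$N_0=KZ^2,\qquad N_1=K'Z^2 .$$

Thus $D_0=\Theta(n/Z^2)$. We assign distinct primes in $[n^2,2n^2]$ to the $3n$ elements and call them *element primes*. For triple $j$, let $Q_j$ be the product of its three element primes, and let $w_j=\sum_{q\mid Q_j}Q_j/q$, where $q$ runs over these primes. Then $w_j$ is coprime to $Q_j$, $Q_j=\Theta(n^6)$, and $Z\ge Q_j^A$.

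To follow a constant demand, the triples have to be spread over the horizon. For $j=1,\ldots,J+1$, define

$$\tau_j=\sqrt{K^2+(j-1)\frac{K'^2-K^2}{J}},$$

so that $\tau_1=K$ and $\tau_{J+1}=K'$. For $j=1,\ldots,J$, define

$$K_j=\max\{K,\lfloor\tau_j\rfloor-2\},\qquad \Delta_j=\frac{\tau_{j+1}-\tau_j}{K'-K}.$$

Then $K\le K_j\le K'-2$ and $\sum_j\Delta_j=1$.

### 4.3 Selecting two denominators for each triple

Let $\mathcal K_j$ be a maximal set of $n^{1/6}$-powersmooth integers $k$ that are pairwise incongruent modulo $Q_j$ and satisfy

$$(K_j+0.4)Z\le Q_jk\le(K_j+0.5)Z. \tag{6}$$

No element prime divides such an integer $k$.

**Definition 2.** *A pair $(k,\pi)$ is **admissible** for triple $j$ if $k\in\mathcal K_j$, $\pi$ is a prime in $[Z,(1+\eta)Z]$, and*

*(i) $\pi kw_j\equiv1\pmod{Q_j}$;*

*(ii) no element prime divides $Q_jk+i\pi$ for any integer $i$ with $0<|i|\le2K'$.*

*The **value** of the pair is $Q_jk+\pi$.*

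**Property 3.** *Each triple has at least $Zn^{-0.08}$ admissible pairs. Their values are distinct integers in $[KZ,K'Z]$.*

*Proof.* By Fact 2, $\Omega(Z/Q_j)$ integers satisfying (6) are $n^{1/6}$-powersmooth. A residue class modulo $Q_j$ contains $O(Z/Q_j^2)$ of them. Hence $|\mathcal K_j|=\Omega(Q_j)$.

Fix $k\in\mathcal K_j$. Condition (i) prescribes a class of $\pi$ that is coprime to $Q_j$. By Fact 3, at least $Z/(Q_jn^{0.07})$ primes in $[Z,(1+\eta)Z]$ lie in this class.

We now count those that violate (ii). An element prime $q$ that divides $Q_j$ does not divide $i\pi$, so it causes no violation. For any other element prime $q$ and any $i$, a violation places $\pi$ in a single class modulo $qQ_j$. This class contains $O(Z/(n^2Q_j))$ integers of the interval. There are $O(n)$ choices of $(q,i)$, so we lose only $O(Z/(nQ_j))$ primes. Summing over $k$ gives $\Omega(Zn^{-0.07})$ admissible pairs.

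The value of a pair determines $\pi$ modulo $Q_j$. By (i), it determines $k$ modulo $Q_j$, and therefore $k$ and $\pi$. The range of the values follows from (6). □

The following greedy algorithm assigns admissible pairs to all triples while using few distinct values.

---

**Algorithm 1:** Assignment of admissible pairs

**Output:** An admissible pair $(k_j,\pi_j)$ with value $L_j$ for each triple $j$, and the set $\mathcal L$ of values used

1. Let $\mathcal L=\emptyset$.
2. While some triple is unassigned:
   - Call $L$ *available* for an unassigned triple if it is the value of an admissible pair $(k,\pi)$ for that triple, $\pi$ was not used in an earlier iteration, and $Lu\ne L'u'$ for all $L'\in\mathcal L$ and all integers $1\le u,u'\le n$.
   - Select an $L$ that is available for the largest number of unassigned triples.
   - Assign the corresponding pair to each of these triples, and add $L$ to $\mathcal L$.

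---

**Property 4.** *Algorithm 1 runs in polynomial time and ends with $|\mathcal L|\le\sqrt n$. The primes $\pi_1,\ldots,\pi_J$ are distinct.*

*Proof.* Consider an unassigned triple. By (i), a prime occurs in at most one of its admissible pairs, so the primes used earlier exclude at most $J$ values. The condition involving $\mathcal L$ excludes at most $Jn^2$ values. Hence at least $Zn^{-0.09}$ values are available, all in $[1,K'Z]$.

By averaging, some value is available for a fraction of at least $n^{-0.09}/K'\ge n^{-0.1}$ of the unassigned triples. So there are at most $n^{0.1}\ln J+1\le\sqrt n$ iterations. All integers involved are bounded by a polynomial in $n$, so every step can be done by enumeration.

Two triples assigned in the same iteration have different products $Q_jk_j$, since these are divisible by different sets of element primes. Their primes $\pi_j=L-Q_jk_j$ are therefore different. □

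We call $\pi_1,\ldots,\pi_J$ the *triple primes*, and define

$$a_j=\pi_jQ_jk_j,\qquad b_j=\pi_jL_j .$$

By (4), $1/a_j-1/b_j=1/(Q_jk_jL_j)$. Since $L_j\equiv\pi_j\pmod{Q_j}$, condition (i) says that $Q_j$ divides $1-w_jk_jL_j$. Consequently,

$$\frac1{a_j}-\frac1{b_j}\in\sum_{q\mid Q_j}\frac1q+\frac1{k_jL_j}\mathbb Z. \tag{7}$$

**Property 5.** *Let $1\le\ell\le2K'Z$ and $\ell\equiv L_j\pmod{\pi_j}$. Then no triple prime divides $\ell$. No element prime divides $\ell$ unless $\ell=Q_jk_j$.*

*Proof.* Write $\ell=Q_jk_j+i\pi_j$. Then $|i|\le2K'$, and the second claim is condition (ii).

Suppose that $\ell=i'\pi$ for a triple prime $\pi$. Then $1\le i'\le2K'$, and $Q_jk_j/Z=(i'\pi-i\pi_j)/Z$ is within $4K'\eta=0.2$ of the integer $i'-i$. By (6), however, $Q_jk_j/Z$ is at distance at least $0.4$ from every integer. □

In particular, $\pi_j$ is the only triple prime that divides $a_j$ or $b_j$, and no element prime divides $b_j$.

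**Property 6.** *Each $v\in\{a_j,b_j\}$ satisfies $(K_j+0.4)Z^2\le v\le(K_j+2)Z^2$ and*

$$(1-\delta/10)\,\Delta_jD_0\le\frac1v\le(1+\delta/10)\,\Delta_jD_0 .$$

*Proof.* By (6),

$$(K_j+0.4)Z^2\le a_j<b_j\le(1+\eta)(K_j+1.5+\eta)Z^2\le(K_j+2)Z^2 .$$

Let $\bar\tau_j=(\tau_j+\tau_{j+1})/2\ge K$. From $\tau_{j+1}^2-\tau_j^2=(K'^2-K^2)/J$ we get $\Delta_jD_0=1/(\bar\tau_jZ^2)$. For large $n$ we also get $\bar\tau_j\le\tau_j+1$. Since $\tau_j-3\le K_j\le\tau_j$, it follows that

$$(1-4/K)\,\bar\tau_j\le v/Z^2\le(1+2/K)\,\bar\tau_j .$$

The result follows from $K\ge80/\delta$. □

### 4.4 The number $D$

A few fixed denominators will serve the first periods. Let $g$ be the power of two in $[Z^2/n^{3/2},2Z^2/n^{3/2})$, and let

$$F=\{N_0+ig:\ i=0,\ldots,|F|-1\},\qquad |F|=\left\lceil\frac{4\kappa J}{(\kappa-1)K}\right\rceil .$$

Then $F\subset[KZ^2,(K+0.1)Z^2)$. Each member of $F$ is $g$ times an integer smaller than $n^2$, so it is divisible by no element prime and no triple prime. Since $J/N_0\le\kappa D_0$, inequality (5) gives

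$$R(F)\le\frac{|F|}{N_0}\le\frac{5\kappa^2}{(\kappa-1)K}D_0\le\frac{\delta}{4}D_0 . \tag{8}$$

Let $B$ be the least power of two with $B\ge K/D_0$. We define

$$D=R(F)+\sum_{j=1}^J\frac1{b_j}+\sum_{q}\frac1q+\frac zB, \tag{9}$$

where $q$ runs over all element primes, and $z$ is the least integer, possibly negative, for which $D\ge(1+\delta)D_0$. Since $1/B\le\delta D_0/10$, inequality (3) holds. The number $D$ has $O(n\log n)$ bits and is computed in polynomial time.

## 5 From a Perfect Matching to a Timely Representation

In this section, we prove Theorem 2(a). Let $\mathcal M$ be a perfect matching, and let

$$S_1=\{a_j:j\in\mathcal M\}\cup\{b_j:j\notin\mathcal M\}.$$

These $J$ integers are distinct, and they lie in $[(K+0.4)Z^2,N_1]$.

**Property 7.** *There is a set $S'$ of integers in $[(K+0.1)Z^2,(K+0.3)Z^2)$ with $R(F)+R(S_1)+R(S')=D$.*

*Proof.* Let $r=D-R(F)-R(S_1)$. By (3), (8) and Property 6,

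$$\delta D_0/2\le r\le2\delta D_0 .$$

Every element lies in exactly one triple of $\mathcal M$. So the terms $1/q$ in (9) cancel against those in (7), and

$$r\in\frac1B\mathbb Z+\sum_{j\in\mathcal M}\frac1{k_jL_j}\mathbb Z .$$

The integers $k_j$ and $L_j$ are coprime, since a common divisor divides $\pi_j$ and $k_j<\pi_j$. Moreover, each $k_j$ divides $\Lambda=\operatorname{lcm}(1,\ldots,\lfloor n^{1/6}\rfloor)$. Hence there are integers $\alpha_L$ such that

$$r\in\frac1{B\Lambda}\mathbb Z+\sum_{L\in\mathcal L}\frac{\alpha_L}{L}.$$

We apply Fact 4 in two steps. In both, $c=1+1/(20K)$ and $\rho$ is the corresponding constant.

*Step 1: removing the denominators in $\mathcal L$.* Let $G$ be the power of two in $[Z/n^{1/4},2Z/n^{1/4})$, and let $P=\operatorname{lcm}(1,\ldots,\lfloor n^{1/25}\rfloor)$. Then $G$ divides $B$ and $P$ divides $\Lambda$.

Since $P$ grows faster than any power of $n$, for each $L\in\mathcal L$ we can choose an integer

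$$\beta_L\in[\rho P,2\rho P],\qquad \beta_L\equiv\alpha_LGP\pmod L .$$

Let $U_L=(K+0.1)Z^2/(GL)=\Theta(n^{1/4})$. Then $P$ is $U_L^{1/5}$-powersmooth. By Fact 4, $\beta_L/P=R(V_L)$ for a set $V_L$ of integers in $[U_L,cU_L]$. The integers $GLu$ with $u\in V_L$ lie in $[(K+0.1)Z^2,(K+0.2)Z^2)$. The sum of their reciprocals is

$$\frac{\beta_L}{GPL}\in\frac{\alpha_L}L+\frac1{GP}\mathbb Z .$$

All members of $V_L$ are at most $n$. So by the availability condition in Algorithm 1, different values $L$ give disjoint sets of integers. Let $S_2$ be their union. Then

$$R(S_2)\le\sum_{L\in\mathcal L}\frac{2\rho}{GL}=O(n^{3/4}/Z^2)=o(D_0).$$

Therefore $r'=r-R(S_2)$ is positive, is of order $n/Z^2$, and belongs to $\frac1{B\Lambda}\mathbb Z$.

*Step 2: representing the remainder.* Let $H$ be the power of two with $Hr'\in[\rho,2\rho)$. Both $H$ and $B$ are of order $Z^2/n$. So the denominator of $Hr'$ divides $\Lambda$ times a bounded power of two, and it is $O(n^{1/6})$-powersmooth.

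We apply Fact 4 with $U=(K+0.2)Z^2/H=\Theta(n)$, and obtain a set $V\subset[U,cU]$ with $R(V)=Hr'$. The set $S_3=\{Hu:u\in V\}$ lies in $[(K+0.2)Z^2,(K+0.3)Z^2)$, and $R(S_3)=r'$. Thus $S'=S_2\cup S_3$ has the required properties. □

The sets $F$, $S'$ and $S_1$ lie in disjoint subintervals of $[N_0,N_1]$. So $S=F\cup S'\cup S_1$ satisfies $R(S)=D$.

**Property 8.** *The representation $S$ is timely.*

*Proof.* We verify (2) in two cases.

*Case 1: $u<(K+2)Z^2$.* At least $\min\{|F|,(u-N_0+1)/g\}$ members of $F$ are at most $u$, and each has a reciprocal of at least $1/N_1$. Since $u-N_0+1\le2Z^2$, it suffices to show that

$$\frac1{gN_1}\ge\frac DT\qquad\text{and}\qquad\frac{|F|}{N_1}\ge\frac{2Z^2D}T .$$

The first inequality holds because $gN_1D=O(Z^2/\sqrt n)$ and $T=\Theta(Z^2)$. For the second, we use $D\le2J/N_0$ and $T>(\kappa-1)KZ^2$ to obtain

$$\frac{2Z^2DN_1}T\le\frac{4\kappa J}{(\kappa-1)K}\le|F| .$$

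*Case 2: $u\ge(K+2)Z^2$.* A member $v>u$ of $S$ is $a_j$ or $b_j$ for some $j$ with $K_j>K$. For this $j$, we have $u<v\le(K_j+2)Z^2\le\tau_jZ^2$. By Property 6 and (3),

$$R(S\cap(u,N_1])\le\Big(1+\frac\delta{10}\Big)D_0\sum_{j:\ \tau_j>u/Z^2}\Delta_j\le\Big(1+\frac\delta{10}\Big)D_0\,\frac{N_1-u}{T-1}\le\frac{N_1-u}T\,D .$$

Subtracting this from $R(S)=D$ gives (2). □

This proves Theorem 2(a).

## 6 From a Short Representation to a Large Matching

In this section, we prove Theorem 2(b). Let $S\subset[1,2N_1]$ satisfy $R(S)=D$ and $|S|\le(1+2\delta)J$. For a prime $p$, a rational number is called *$p$-integral* if its denominator is not divisible by $p$.

**Property 9.** *For each $j$, the set $S$ contains a multiple of $\pi_j$. If it contains only one, say $v$, then no other triple prime divides $v$, and no element prime divides $v$ unless $v=a_j$.*

*Proof.* By (9) and Property 5, $D-1/b_j$ is $\pi_j$-integral. Since $1/b_j$ is not, $S$ contains a multiple of $\pi_j$.

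If $v=\pi_j\ell$ is the only one, then

$$\frac1v-\frac1{b_j}=\frac{L_j-\ell}{\pi_j\ell L_j}$$

is $\pi_j$-integral. Hence $\ell\equiv L_j\pmod{\pi_j}$. Since $\ell\le2K'Z$, Property 5 applies. □

We call $v\in S$ *stray* if it is divisible by an element prime and is not one of $a_1,\ldots,a_J$.

**Property 10.** *There are at most $2(|S|-J)$ stray integers.*

*Proof.* An integer in $[1,2N_1]$ is divisible by at most two triple primes, since $Z^3>2N_1$. If it is divisible by an element prime, then it is divisible by at most one triple prime, since $n^2Z^2>2N_1$.

Let each member of $S$ distribute one unit of charge equally among the triple primes that divide it. Let $\chi_j$ be the charge received by $\pi_j$, and let $\chi_0$ be the number of members divisible by no triple prime. Then

$$|S|-J=\chi_0+\sum_{j=1}^J(\chi_j-1).$$

We have $\chi_j\ge1$ for all $j$. Indeed, a unique multiple of $\pi_j$ gives it a full unit by Property 9, and otherwise there are at least two multiples, each giving at least $1/2$.

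Suppose that $\pi_j$ divides $i\ge1$ stray integers. Each of them gives it a full unit. If $i=1$, then by Property 9 there is another multiple of $\pi_j$ in $S$, so $\chi_j\ge3/2$. If $i\ge2$, then $\chi_j\ge i$. In both cases, $\chi_j-1\ge i/2$.

The remaining stray integers are counted by $\chi_0$. Thus every stray integer contributes at least $1/2$ to $|S|-J$. □

*Proof of Theorem 2(b).* By Property 10, there are at most $4\delta J\le12\delta n$ stray integers. Each is divisible by at most $7A$ element primes, since $2N_1<n^{2(7A+1)}$. We call an element *spoiled* if its prime divides a stray integer. The number $\omega$ of spoiled elements is at most $84A\delta n$.

Let $\mathcal C=\{j:a_j\in S\}$, and consider an element that is not spoiled, with prime $q$. The multiples of $q$ in $S$ are exactly the integers $a_j$ for the triples of $\mathcal C$ that contain this element. For each of them, $1/a_j-1/q$ is $q$-integral by (7) and Property 5. By (9), $D-1/q$ is also $q$-integral. So the number of these triples is congruent to 1 modulo $q$. It is at most three, and hence it equals one.

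Thus $\mathcal C$ covers every element that is not spoiled exactly once, and $|\mathcal C|\ge n-\omega/3$. We delete the at most $3\omega$ triples that contain a spoiled element. What remains is a matching of size at least

$$n-4\omega\ge(1-336A\delta)n>(1-\gamma)n. \qquad\square$$

## 7 Egyptian Fractions with Bounded Denominators

In Section 3, the cost bound limited the number of terms in a representation. When $\kappa$ is close to one, the size of $D$ alone does so, and conditions (2) are not needed.

**Theorem 3.** *Given a rational number $D>0$ in binary and an integer $N$ in unary, it is NP-Complete to decide whether $D$ is a sum of distinct unit fractions with denominators at most $N$. Moreover, there is an absolute constant $\varepsilon>0$ such that it is NP-Hard to distinguish the numbers that have such a representation from those that have none with denominators at most $(1+\varepsilon)N$.*

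*Proof.* The set of denominators is a certificate of polynomial size. For hardness, apply Theorem 2 with $\kappa=1+\delta$, and let $N=N_1$ and $\varepsilon=\delta/4$. If a perfect matching exists, then part (a) gives a representation with denominators at most $N$.

Conversely, suppose that $R(S)=D$ and $S\subset[1,(1+\varepsilon)N]$. Every term is at least $1/((1+\varepsilon)N)$. Using (3) and $2N_1/(N_0+N_1)\le1+\delta/2$, we obtain

$$|S|\le(1+\varepsilon)N_1D\le(1+\delta/4)(1+1.1\delta)(1+\delta/2)J\le(1+2\delta)J .$$

By part (b), there is a matching with more than $(1-\gamma)n$ triples. □

## 8 Conclusion

We showed that the polynomial time algorithms for CLS-PC cannot be extended from a constant emission limit to a linearly decreasing one, unless P = NP. Two resources suffice, the total decrease can be any fixed amount within the range of their emissions, and all other data can be time-invariant. The result also applies to the variant of Koca and Köksalan (2021) with at most two setups per period, since only two resources are used. The same construction shows that it is NP-Hard to minimize the largest denominator of an Egyptian fraction, even within some constant factor larger than one.

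Theorem 1 is a worst case result on exact optimization. The demand has many digits, the horizon is a large fixed power of the size of the matching instance, and the setup cost is matched to the slope of the limit. By Property 1, the hard instances are classical capacitated lot sizing problems. After scaling to integer data, they can therefore be approximated by the fully polynomial scheme of van Hoesel and Wagelmans (2001).

Several questions remain for future research. We do not know the complexity of the two-resource problem for a linearly increasing limit with general time-invariant costs, or for a limit that falls by a fixed percentage in each period. It would also be interesting to know whether minimizing the number of terms of an Egyptian fraction is NP-Hard when the denominators are not bounded.
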